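# An exact conditional likelihood for the Cox model with optimal information loss, and unbiased tests for subgroup consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a treatment effect carries over from one patient subgroup to another is an equivalence problem for an interaction coefficient. For binary outcomes, conditioning removes the nuisance parameters and gives optimal tests at every sample size. For censored survival times, one relies instead on a normal approximation, because the distribution of Cox's partial likelihood depends on the baseline hazard and the censoring. We show that the Cox model with arbitrary bounded covariates contains an exact conditional likelihood that is asymptotically fully efficient. We construct a randomized statistic whose conditional distribution is a known exponential family with the regression coefficient as natural parameter. It loses $O(n^{2/3})$ of the information in the partial likelihood. Under an explicit skewness condition, we prove that no such reduction can improve this order. As a consequence, we obtain a test for subgroup consistency that is exactly unbiased and conditionally uniformly most powerful at every sample size. It agrees with the normal-theory test with probability tending to one.

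## 1 Introduction

A positive result in a clinical trial raises the question of whether it applies equally to women and men, or to other prespecified subgroups. An affirmative answer requires evidence that the treatment-by-subgroup interaction is smaller than a clinical margin. Grill et al. (2020) study this problem for binary outcomes, and Koletzko et al. (2026) study it in the Cox model. The latter authors apply the uniformly most powerful (UMP) equivalence test for a normal mean (see Romano, 2005) to Cox's estimator. This improves on two one-sided tests (TOST), but their simulations show that the gain is concentrated in trials with few events. There the normal approximation is least reliable, and one of their scenarios has Type I error $0.062$ at nominal level $0.05$.

In logistic regression the corresponding difficulty has a classical solution. The model is an exponential family, so conditioning gives exact and optimal tests (Hirji et al., 1987; Lehmann and Romano, 2005). Cox (1972) first described his likelihood as conditional too. It is not a conditional probability (Kalbfleisch and Prentice, 1973; Cox, 1975), and its sampling distribution involves two unknown functions.

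Several ways around this obstacle are known. Samuelsen (2003) uses exact logistic regression as an approximation and develops exact inference under Type II censoring. Pierce and Bellio (2015) obtain higher-order approximations from a reference censoring model. Disjoint matched pairs (Holt and Prentice, 1974) give an exact conditional likelihood, but retain only half of the information in a balanced uncensored trial with no treatment effect. The test martingales of ter Schure et al. (2024) are valid in finite samples, at the price of a larger planned sample size. Romano and Wolf (2000) show that validity and efficiency are compatible for a bounded mean.

We ask for more than a valid test of one hypothesis. Can censored data be reduced *exactly* to an exponential family in the regression coefficient, and how much information must be given up? Such a reduction makes the whole exact theory of exponential families available. Our answers are as follows.

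1. An exact reduction exists for every sample size, baseline hazard, independent censoring mechanism and bounded design (Theorem 5.1).
2. It loses $O(n^{2/3})$ of the information in the partial likelihood (Theorem 5.2). Under a skewness condition, every exact reduction loses at least this order somewhere in a shrinking neighbourhood of the true model (Theorem 5.3).
3. It gives an exactly unbiased, conditionally UMP test for subgroup consistency that is asymptotically equivalent to the test of Koletzko et al. (Theorem 5.6).

To our knowledge, neither an efficient reduction of this kind nor a lower bound on its cost has been published.

The construction conceals which of two patients had the event, at a small fraction of the event times, and selects these times with a hidden random bias. Some ingredients have precedents. Restricting the reuse of sampled controls goes back to Prentice (1986), and covariate-dependent sampling of controls to Langholz and Borgan (1995). Barber and Janson (2022) perturb a score at random before conditioning, in order to obtain approximate sufficiency. Here the perturbation makes the conditioning statistic almost ancillary, while sufficiency remains exact. Formal statements and all proofs are in the Supplementary Material.

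## 2 An exact conditional likelihood in the Cox model

For patients $i=1,\dots,n$ we observe $T_{\mathrm{obs},i}=\min(T_i,C_i)$, $\delta_i=I\{T_i\le C_i\}$ and a covariate $X_i$. The covariates lie in a known subset of $\mathbb R^d$ of diameter at most $K$, and the censoring times satisfy $C_i\le\tau$. Given all covariates and censoring times, the $T_i$ are independent with hazards

$$
\lambda(t\mid X_i)=h_0(t)\exp(\beta^\top X_i),\qquad \Lambda_0(\tau):=\int_0^\tau h_0(t)\,dt<\infty. \tag{2.1}
$$

The joint law of covariates and censoring times is arbitrary. Write $Y_i(t)=I\{T_{\mathrm{obs},i}\ge t\}$. The partial log-likelihood and its information are

$$
\ell(\beta)=\sum_{i=1}^n\delta_i\Big[\beta^\top X_i-\log\sum_jY_j(T_{\mathrm{obs},i})e^{\beta^\top X_j}\Big],\qquad 
\mathcal I_n=\mathbb E\big[\nabla\ell(\beta)\nabla\ell(\beta)^\top\big],
$$

and $\hat\beta$ denotes the maximizer of $\ell$. For asymptotic statements only, we use a standard condition.

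**(A)** The pairs $(X_i,C_i)$ are i.i.d., $\operatorname{Cov}(X_1)$ is nonsingular, $\Lambda_0(\tau)>0$, and $\mathbb P(C_1=\tau\mid X_1)$ is bounded away from zero.

We call a possibly randomized statistic $(U,S)$ an *exact reduction* if $U$ takes values in a standard Borel space, $S\in\mathbb R^d$, and there are known measures $\nu_U$ such that

$$
\mathbb P(S\in ds\mid U)=\exp\{\beta^\top s-\psi_U(\beta)\}\,\nu_U(ds) \tag{2.2}
$$

for every $\beta$, every $h_0$ and every censoring law. Its conditional log-likelihood and information are

$$
\ell_c(\beta)=\beta^\top S-\psi_U(\beta),\qquad \mathcal I_n^c=\mathbb E\operatorname{Cov}(S\mid U).
$$

### 2.1 Construction

The algorithm below is applied to the completed data set. To *withdraw* a patient means to ignore that patient's later follow-up.

---

**Algorithm 1: Exact reduction of the Cox model**

(1) Fix $\varepsilon\in(0,1/6]$ and put $a=\varepsilon/(2K\sqrt d)$. Independently of the data, draw $u\in[-a,a]^d$ from the density
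$$\varrho(u)=\prod_{l=1}^d a^{-1}\cos^2\{\pi u_l/(2a)\}.$$

(2) Go through the observed events in time order, skipping those of withdrawn patients. At step $k$, let $t_k$ be the event time and $i_k$ the patient with the event, called the *case*. Let $R_k$ be the set of patients at risk and not withdrawn.

- For $i\in R_k$ put $p_{ki}(b)=e^{b^\top X_i}/\sum_{j\in R_k}e^{b^\top X_j}$. With $\varphi$ the density of $\mathcal N_d(0,K^{-2}I_d)$, compute the forecast
$$
\hat p_{ki}=\int p_{ki}(b)\,\Pi_k(db),\qquad \Pi_k(db)\propto\varphi(b)\prod_{l<k:\,|A_l|=1}p_{l,i_l}(b)\,db. \tag{2.3}
$$
- Select at most one *decoy*, choosing $j\in R_k\setminus\{i_k\}$ with probability $\hat p_{kj}\{\varepsilon+u^\top(X_{i_k}-X_j)\}$.
- If $j$ is selected, record the unordered set $A_k=\{i_k,j\}$ and withdraw $j$. Otherwise record $A_k=\{i_k\}$.

(3) Let $m$ be the number of steps. Discard $u$ and return
$$
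U=\big(X_1,\dots,X_n,(R_k,A_k)_{k\le m}\big),\qquad S=\sum_{k=1}^mX_{i_k}.
$$

---

The selection probabilities are valid because $|u^\top(X_i-X_j)|\le\varepsilon/2$. The forecasts are functions of $U$. With $\hat x_k=\sum_j\hat p_{kj}X_j$, the probabilities of the recorded sets, given the case $i$, are

$$
\begin{aligned}
q_k(\{i,j\}\mid i,u)&=\hat p_{kj}\{\varepsilon+u^\top(X_i-X_j)\},\\
q_k(\{i\}\mid i,u)&=1-\varepsilon(1-\hat p_{ki})-u^\top(X_i-\hat x_k).
\end{aligned}\tag{2.4}
$$

Theorem 5.1 shows that $(U,S)$ is an exact reduction, with

$$
\ell_c(\beta)=\beta^\top S-\log\int\prod_{k=1}^m\Big\{\sum_{i\in A_k}e^{\beta^\top X_i}q_k(A_k\mid i,u)\Big\}\varrho(u)\,du. \tag{2.5}
$$

**Remark 2.1.** The statistic $U$ reveals almost every case, so conditioning on it might seem to discard almost all the information. This would be true if $u$ were known. By (2.4), however, the revealed cases resemble Cox data with coefficient $\beta-u$. The two ways of producing a given pair depend on $u$ with opposite signs, so the pairs say little about $u$. If $\varepsilon\gg n^{-1/2}$, then $U$ cannot locate $\beta$ on the scale $n^{-1/2}$, and the information remains in the conditional law of $S$.

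### 2.2 The cost of exactness

Let $D$ be the expected number of observed events, and put $r_n=K^2|\beta|^2+d\log(2n)$. Theorem 5.2 shows that $\mathcal I_n-\mathcal I_n^c$ is positive semidefinite and, for every $n$,

$$
\operatorname{tr}(\mathcal I_n-\mathcal I_n^c)\le K^2\Big(47\,\varepsilon D+\frac{40\,d^2}{\varepsilon^2}+\frac{9\,r_n}{\varepsilon}\Big). \tag{2.6}
$$

The choice $\varepsilon_n=\min\{1/6,n^{-1/3}\}$ gives a loss of $O(n^{2/3})$. Under (A), the maximizer of (2.5) then differs from $\hat\beta$ by $o_{\mathbb P}(n^{-1/2})$ (Proposition 5.4). It therefore attains the semiparametric efficiency bound of Begun et al. (1983).

For the converse, assume (A) and fix $\beta$, $h_0$ and a direction $v\in\mathbb R^d$. Put

$$
e(t)=\frac{\mathbb E[Y_1(t)e^{\beta^\top X_1}X_1]}{\mathbb E[Y_1(t)e^{\beta^\top X_1}]},\qquad g(t,x)=v^\top\{x-e(t)\}.
$$

Let $\mathbb P_s$ be the model with hazard $\lambda_s=\lambda e^{sg}$ and the same law of covariates and censoring. It is a Cox model with coefficient $\beta+sv$. Define the skewness

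$$
\kappa(v)=-\,\mathbb E\int_0^\tau Y_1(t)\,g(t,X_1)^2\lambda(t\mid X_1)\Big\{\int_0^tg(r,X_1)\lambda(r\mid X_1)\,dr\Big\}dt. \tag{2.7}
$$

Suppose $\kappa(v)\neq0$ and put $s_n=\{6/(|\kappa(v)|n)\}^{1/3}$. Theorem 5.3 shows that, for all large $n$, *every* exact reduction satisfies

$$
\sup_{|s|\le s_n}v^\top(\mathcal I_n-\mathcal I_n^c)\,v\ \ge\ \tfrac1{14}\,\big(|\kappa(v)|\,n\big)^{2/3}, \tag{2.8}
$$

where both matrices are computed under $\mathbb P_s$. The bound (2.6) is uniform over this neighbourhood, so the exponent $2/3$ is optimal.

**Remark 2.2.** The quantity $\kappa(v)$ is the covariance of the score and the observed information of one patient. Up to sign, it is the coefficient of the exponential connection (Amari, 1985). If censoring is independent of the covariates and $\beta=0$, then

$$
\kappa(v)=-\,\mathbb E\big[\{v^\top(X_1-\mathbb EX_1)\}^3\big]\int_0^\tau\mathbb E[Y_1(t)]\,\Lambda_0(t)\,d\Lambda_0(t).
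$$

Moreover, $\kappa(v)$ is real analytic in $\beta$. For such censoring, (2.8) thus applies at Lebesgue-almost every $\beta$ whenever $v^\top X_1$ has a nonzero third central moment. In the two-subgroup model below, such a direction always exists: the indicator of the least likely of the four cells is an affine function of $X_1$.

## 3 Consistency of treatment effects for two subgroups

### 3.1 Consistency hypotheses

Let $X_{iT},X_{iS}\in\{0,1\}$ indicate treatment and subgroup, with all four combinations having positive probability. Put $X_i=(X_{iT},X_{iS},X_{iT}X_{iS})^\top$ and $\beta=(\beta_T,\beta_S,\beta_{TS})^\top$. The two subgroup log-hazard ratios differ by $\beta_{TS}$. For a margin $\theta_c>0$ we test

$$
H_0:|\beta_{TS}|\ge\theta_c\qquad\text{against}\qquad H_1:|\beta_{TS}|<\theta_c. \tag{3.1}
$$

Our arguments apply, with $\beta_{TS}$ replaced by the last coordinate $\beta_d$, to any design with the following property.

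**(L)** The covariates have finite support $\mathcal X\subset\mathbb Z^d$, and the differences of points of $\mathcal X$ generate $\mathbb Z^d$.

This allows adjustment for further categorical covariates.

### 3.2 Testing methodology

Let $\hat\sigma^2$ be the usual variance estimate for $\hat\beta_d$. The test of Koletzko et al. (2026) rejects when

$$
|\hat\beta_d|<q_\alpha,\qquad\text{where } q_\alpha\text{ is the }\alpha\text{-quantile of }|\mathcal N(\theta_c,\hat\sigma^2)|. \tag{3.2}
$$

By (2.2), we can replace the approximating normal family by an exact one.

---

**Algorithm 2: Exact test for hypotheses (3.1)**

(1) Obtain $(U,S)$ from Algorithm 1. Put $W=(U,S_1,\dots,S_{d-1})$ and $S^\circ=S_d+\omega$, where $\omega$ is independent and uniform on $(0,1)$.

(2) Let $F_b$ be the distribution function of $S^\circ$ given $W$ when $\beta_d=b$. It is determined by
$$\mathbb P(S_d=s\mid W)\propto e^{bs}\,\nu_U\big(\{(S_1,\dots,S_{d-1},s)\}\big).$$
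Find $y_1<y_2$ such that $F_b(y_2)-F_b(y_1)=\alpha$ for both $b=\theta_c$ and $b=-\theta_c$.

(3) Reject $H_0$ if
$$y_1<S^\circ<y_2. \tag{3.3}$$

---

By Theorem 5.6, the rejection probability of (3.3) is at most $\alpha$ under $H_0$, exactly $\alpha$ on its boundary, and at least $\alpha$ under $H_1$. This holds for every $n$, $\beta_T$, $\beta_S$, baseline hazard and censoring law. The test is UMP among tests based on $(U,S)$ that have level $\alpha$ given $W$. With $\varepsilon=\varepsilon_n$, it reaches the same decision as (3.2) with probability tending to one. This includes margins of order $n^{-1/2}$, for which (3.2) keeps its advantage over the TOST in the limit.

**Remark 3.1.** Comparing subgroups with the overall population leads to null hypotheses $w|\beta_{TS}|\ge\theta_c$, where $w$ depends on the subgroup prevalence. If $w>0$ is known or is defined by the trial proportions, Algorithm 2 with margin $\theta_c/w$ is exact, since $U$ contains the covariates.

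## 4 Concluding remarks and future research

Cox's partial likelihood is asymptotically equivalent to a true conditional likelihood of exponential family form. The relative cost of exactness is of order $n^{-1/3}$, and in general it cannot be made smaller. The optimal equivalence test for a normal mean therefore has an exact counterpart for censored data.

The results have several limitations. The procedure is randomized, so its seed would have to be fixed in the analysis plan. We have not optimized the constants in (2.6), and that bound is informative only for very large trials. Exactness holds at every sample size, but power in small trials remains to be studied. Our assumptions exclude ties and censoring that depends on other patients' events, as in event-driven trials. We also do not treat an unknown population prevalence.

Two theoretical questions remain open: the sharp constant in front of $n^{2/3}$, and the optimal order when $\kappa$ vanishes identically.

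## 5 Supplementary Material

We write $x^{\otimes2}=xx^\top$, and $e_1,\dots,e_d$ for the unit vectors. Under (A), we use the following results of Andersen and Gill (1982). There is a positive definite matrix $\mathcal I_0$ such that

$$
n^{-1/2}\nabla\ell(\beta)\xrightarrow{d}\mathcal N_d(0,\mathcal I_0),\qquad -n^{-1}\nabla^2\ell(b)\xrightarrow{\mathbb P}\mathcal I_0, \tag{5.1}
$$

the latter uniformly over $b$ in shrinking neighbourhoods of $\beta$. Moreover, $\sqrt n(\hat\beta-\beta)=\mathcal I_0^{-1}n^{-1/2}\nabla\ell(\beta)+o_{\mathbb P}(1)$.

### 5.1 Exactness of the conditional likelihood (2.5)

**Theorem 5.1 (Exactness of Algorithm 1).** *In model (2.1), the output of Algorithm 1 satisfies (2.2), with*

$$
\nu_U(\{s\})=\sum_{\substack{j_1\in A_1,\dots,j_m\in A_m\\ X_{j_1}+\dots+X_{j_m}=s}}\ \int\prod_{k=1}^mq_k(A_k\mid j_k,u)\,\varrho(u)\,du .
$$

*More precisely, the conditional density of $(u,i_1,\dots,i_m)$ given $U$ is proportional to*

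$$
\varrho(u)\prod_{k=1}^me^{\beta^\top X_{i_k}}q_k(A_k\mid i_k,u),\qquad i_k\in A_k. \tag{5.2}
$$

*Proof.* Condition on all covariates and censoring times. The algorithm gives

$$R_k=\{j:C_j\ge t_k\}\setminus(A_1\cup\dots\cup A_{k-1}).$$

Consider a sequence $(t_k,A_k,i_k)_{k\le m}$ with increasing times and $i_k\in A_k\subset R_k$. It is produced if and only if the following hold:

- $T_{i_k}=t_k$ for each $k$;
- $T_j>t_k$ whenever $j$ is the decoy in $A_k$;
- $T_j>C_j$ for every $j\notin\bigcup_kA_k$;
- the random selections return the sets $A_k$.

Put $\tau_j=t_k$ if $j\in A_k$, and $\tau_j=C_j$ if $j\notin\bigcup_kA_k$. By independence, the joint density of $u$ and this sequence is

$$
\varrho(u)\prod_{k=1}^m\Big\{h_0(t_k)e^{\beta^\top X_{i_k}}q_k(A_k\mid i_k,u)\Big\}\prod_{j=1}^n\exp\big\{-e^{\beta^\top X_j}\Lambda_0(\tau_j)\big\}.
$$

The sets $R_k$, the forecasts and the times $\tau_j$ do not depend on $u$ or on which member of a pair is the case. Given also $(t_k,A_k)_{k\le m}$, the conditional density is therefore proportional to (5.2). This expression involves the conditioning variables only through $U$, so it is also the conditional density given $U$. Integrating over $u$ and summing over the cases proves (2.2). ∎

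### 5.2 The information bounds (2.6) and (2.8)

**Theorem 5.2 (Upper bound for Algorithm 1).** *In model (2.1), for every $n$ and $\varepsilon\in(0,1/6]$, the matrix $\mathcal I_n-\mathcal I_n^c$ is positive semidefinite and satisfies (2.6). Moreover,*

$$
\mathbb E|\nabla\ell(\beta)-\nabla\ell_c(\beta)|^2\le2\operatorname{tr}(\mathcal I_n-\mathcal I_n^c). \tag{5.3}
$$

*Proof.* Let $\mathcal F_k$ be generated by the covariates, the censoring times, $u$, the first $k-1$ steps and $t_k$, where $t_k=\infty$ for $k>m$. On $\{k\le m\}$, model (2.1) gives $\mathbb P(i_k=i\mid\mathcal F_k)=p_{ki}:=p_{ki}(\beta)$. Sums over $k$ run up to $m$, and $\mathbb Em\le D$. Put

$$
a_{ki}=q_k(\{i\}\mid i,u),\qquad \bar x_k=\sum_ip_{ki}X_i,\qquad H_k^2=\sum_i\big(\sqrt{p_{ki}}-\sqrt{\hat p_{ki}}\big)^2.
$$

We have $3/4\le1-3\varepsilon/2\le a_{ki}\le1$. The total variation distance between $p_k$ and $\hat p_k$ is at most $H_k$, so $|\bar x_k-\hat x_k|\le KH_k$.

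*Step 1: Accuracy of the forecasts.* We start with the standard regret argument for Bayes mixtures (Kakade and Ng, 2004). Let $M(b)=\prod_{k:|A_k|=1}p_{k,i_k}(b)$. By telescoping in (2.3), $\prod_{k:|A_k|=1}\hat p_{k,i_k}=\int M\varphi$. The Hessian of $-\log M$ is bounded above by $(nK^2/4)I_d$. Jensen's inequality under $\mathcal N_d(\beta,I_d/(nK^2))$ therefore gives

$$
\log M(\beta)-\log\int M\varphi\le\frac d8+\frac12\Big(\frac dn-d+K^2|\beta|^2+d\log n\Big)\le\frac{r_n}2 .
$$

The left side equals $\sum_kI\{|A_k|=1\}\log(p_{k,i_k}/\hat p_{k,i_k})$. Since $p\log(p/q)\ge p-q+(\sqrt p-\sqrt q)^2$, its $k$th term has conditional mean

$$
\begin{aligned}
\sum_ia_{ki}p_{ki}\log\frac{p_{ki}}{\hat p_{ki}}
&\ge\sum_i(a_{ki}-1)(p_{ki}-\hat p_{ki})+\tfrac34H_k^2\\
&\ge-\tfrac32\varepsilon H_k+\tfrac34H_k^2\ \ge\ \tfrac12H_k^2-\tfrac94\varepsilon^2 .
\end{aligned}
$$

Hence

$$
\mathbb E\sum_kH_k^2\le r_n+\tfrac92\varepsilon^2D. \tag{5.4}
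$$

*Step 2: The cost of withdrawals.* Let $\ell^*(\beta)=\sum_k\log p_{k,i_k}(\beta)$ and $\mathcal I_n^*=\mathbb E[\nabla\ell^*(\beta)^{\otimes2}]$. Let $Y_i^*(t)$ indicate that patient $i$ is at risk and was not withdrawn before $t$. This process is predictable once the independent random numbers of the algorithm are added to the initial $\sigma$-field.

Write $\lambda_i=\lambda(\cdot\mid X_i)$. Let $\bar X(t)$ and $\bar X^*(t)$ be the covariate means with weights $Y_ie^{\beta^\top X_i}$ and $Y_i^*e^{\beta^\top X_i}$, taken to be $X_1$ if all weights vanish. In terms of the counting process martingales $M_i$,

$$
\nabla\ell=\sum_i\int(X_i-\bar X)\,dM_i,\qquad\nabla\ell^*=\sum_i\int Y_i^*(X_i-\bar X^*)\,dM_i .
$$

Because $\sum_iY_i^*\lambda_i(X_i-\bar X^*)=0$, the covariance of these two scores is $\mathcal I_n^*$. Thus $\mathcal I_n-\mathcal I_n^*=\mathbb E[(\nabla\ell-\nabla\ell^*)^{\otimes2}]$. Since $\bar X$ minimizes $x\mapsto\sum_iY_i\lambda_i|X_i-x|^2$,

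$$
\operatorname{tr}(\mathcal I_n-\mathcal I_n^*)\le\mathbb E\int\sum_i(Y_i-Y_i^*)\lambda_i|X_i-\bar X^*|^2dt\le\tfrac32K^2\varepsilon D. \tag{5.5}
$$

For the last inequality, note that $\mathbb E\int\sum_i(Y_i-Y_i^*)\lambda_i\,dt$ is the expected number of skipped events. This is at most the expected number of decoys.

*Step 3: The cost of conditioning.* We have $\nabla\ell^*=S-\sum_k\bar x_k$, and the sum is a function of $U$. Therefore

$$
\nabla\ell_c=\nabla\ell^*-\eta,\qquad \mathcal I_n^*-\mathcal I_n^c=\mathbb E[\eta^{\otimes2}],\qquad\text{where }\eta=\mathbb E(\nabla\ell^*\mid U).
$$

Together with Step 2, this proves positive semidefiniteness and (5.3).

Put $Q_k(A)=\sum_{i\in A}p_{ki}(\beta)q_k(A\mid i,u)$, which equals $\mathbb P(A_k=A\mid\mathcal F_k)$. By (5.2),

$$\mathbb E(\nabla\ell^*\mid U,u)=\sum_k\nabla_\beta\log Q_k(A_k),$$

and $u$ has conditional density $\varrho_U\propto\varrho\prod_kQ_k(A_k)$ given $U$. This density vanishes on the boundary of the cube, so $\mathbb E(\nabla\log\varrho_U(u)\mid U)=0$. Adding this identity, as in the proof of the van Trees inequality (Gill and Levit, 1995), yields

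$$
\eta=\mathbb E\Big(\nabla\log\varrho(u)+\sum_k\zeta_k\,\Big|\,U\Big),\qquad\zeta_k=(\nabla_\beta+\nabla_u)\log Q_k(A_k).
$$

Since $\sum_AQ_k(A)=1$ for all $(\beta,u)$, the $\zeta_k$ are martingale differences. Also $\mathbb E|\nabla\log\varrho(u)|^2=d\pi^2/a^2$. Hence

$$
\mathbb E|\eta|^2\le\mathbb E\Big|\nabla\log\varrho(u)+\sum_k\zeta_k\Big|^2=\frac{4\pi^2d^2K^2}{\varepsilon^2}+\mathbb E\sum_k|\zeta_k|^2. \tag{5.6}
$$

If $A_k=\{i\}$, then (2.4) gives

$$
\zeta_k=(X_i-\bar x_k)-\frac{X_i-\hat x_k}{a_{ki}}=(\hat x_k-\bar x_k)-\frac{1-a_{ki}}{a_{ki}}(X_i-\hat x_k),
$$

so $|\zeta_k|^2\le2K^2H_k^2+8K^2\varepsilon^2$.

For a pair $A=\{i,j\}$ we have $|\nabla_\beta\log Q_k(A)|\le K$ and

$$
\nabla_uQ_k(A)=(p_{ki}\hat p_{kj}-p_{kj}\hat p_{ki})(X_i-X_j),\qquad Q_k(A)\ge\tfrac\varepsilon2(p_{ki}\hat p_{kj}+p_{kj}\hat p_{ki}).
$$

Lagrange's identity now gives

$$
\begin{aligned}
\sum_{|A|=2}\frac{|\nabla_uQ_k(A)|^2}{Q_k(A)}
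&\le\frac{4K^2}\varepsilon\sum_{i<j}\big(\sqrt{p_{ki}\hat p_{kj}}-\sqrt{p_{kj}\hat p_{ki}}\big)^2\\
&=\frac{4K^2}\varepsilon\Big\{1-\Big(\sum_i\sqrt{p_{ki}\hat p_{ki}}\Big)^2\Big\}\le\frac{4K^2H_k^2}\varepsilon .
\end{aligned}
$$

Pairs have total conditional probability at most $3\varepsilon/2$. Combining the two cases,

$$
\mathbb E(|\zeta_k|^2\mid\mathcal F_k)\le K^2\Big\{\Big(2+\frac8\varepsilon\Big)H_k^2+3\varepsilon+8\varepsilon^2\Big\}\le K^2\Big(\frac{9H_k^2}\varepsilon+\frac92\varepsilon\Big).
$$

By (5.4), the right side of (5.6) is at most $K^2(40d^2/\varepsilon^2+9r_n/\varepsilon+45\varepsilon D)$. Adding (5.5) proves (2.6). ∎

**Theorem 5.3 (Lower bound for all exact reductions).** *Assume (A) and $\kappa(v)\ne0$. There is an $n_0$, depending only on the model and on $v$, such that (2.8) holds for every $n\ge n_0$ and every exact reduction.*

*Proof.* Replacing $v$ by $-v$ if necessary, assume $\kappa=\kappa(v)>0$. The log-likelihood ratio of $\mathbb P_s$ to $\mathbb P_0$ is

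$$
L(s)=\sum_i\Big[s\,\delta_i\,g(T_{\mathrm{obs},i},X_i)-\int_0^\tau Y_i(e^{sg_i}-1)\lambda_i\,dt\Big],\qquad g_i=g(\cdot,X_i).
$$

For $|s|\le1$, its summands and their first two derivatives are i.i.d. and uniformly bounded. This justifies all differentiations below. All $O$-terms are uniform in $|s|\le s_n$ and do not depend on the reduction.

Put $J_s=-L''(s)=\sum_i\int Y_ig_i^2e^{sg_i}\lambda_i\,dt$. We have

$$\mathbb E_s[Y_1(t)\mid X_1]=\mathbb E_0[Y_1(t)\mid X_1]\exp\Big\{-\int_0^t(e^{sg_1}-1)\lambda_1\Big\}.$$

Expanding in $s$ and using (2.7) gives

$$
\mathbb E_sJ_s-\mathbb E_0J_s=n\{\kappa s+O(s^2)\}. \tag{5.7}
$$

The standard deviation of $J_s$ is $O(\sqrt n)$ under both $\mathbb P_s$ and $\mathbb P_0$.

*Step 1: Comparison with the partial likelihood.* Let $w_i=Y_i\lambda_ie^{sg_i}$ and $\bar g=\sum w_ig_i/\sum w_i$. The martingale variance formula gives

$$
\operatorname{Var}_sL'(s)-v^\top\mathcal I_nv=\mathbb E_s\int_0^\tau\bar g^2\sum_iw_i\,dt .
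$$

Let $\mu_s(t)=\mathbb E_s[w_1g_1]/\mathbb E_s[w_1]$. We have $\mu_0=0$, and $\mathbb E_s[w_1\mid X_1]$ differs from $\mathbb E_0[w_1\mid X_1]$ by a factor $e^{O(s)}$. Hence $\mu_s=O(s)$ uniformly in $t$. Furthermore,

$$
\bar g^2\sum_iw_i\le2\mu_s^2\sum_iw_i+2K|v|\,\Big|\sum_iw_i(g_i-\mu_s)\Big|.
$$

The last sum has centred i.i.d. terms of size $O(h_0(t))$. Therefore

$$
\operatorname{Var}_sL'(s)-v^\top\mathcal I_nv=O(ns^2+\sqrt n)=O(\sqrt n). \tag{5.8}
$$

*Step 2: Decomposition of the loss.* Let $f_s=\mathbb E_0(e^{L(s)}\mid U,S)$ and $\bar f_s=\mathbb E_0(e^{L(s)}\mid U)$ be the likelihood ratios of $(U,S)$ and of $U$. We compute them from regular conditional distributions, so they are positive and smooth in $s$. Put

$$
\eta_s=\partial_s\log\bar f_s=\mathbb E_s(L'(s)\mid U),\qquad V_s=\operatorname{Var}_s(L'(s)\mid U,S).
$$

By (2.2), for each $s$ the variable $\log f_s-s\,v^\top S$ is almost surely a function of $U$. The same holds for its derivatives, which are limits of difference quotients.

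The first derivative shows that $\mathbb E_s(L'(s)\mid U,S)-v^\top S$ is a function of $U$. By the law of total variance,

$$
\Delta(s):=\operatorname{Var}_sL'(s)-v^\top\mathcal I_n^cv=\mathbb E_sV_s+\mathbb E_s\eta_s^2. \tag{5.9}
$$

The second derivative equals $V_s-\mathbb E_s(J_s\mid U,S)$. As it is a function of $U$,

$$
\partial_s^2\log f_s=\mathbb E_s(V_s-J_s\mid U). \tag{5.10}
$$

*Step 3: An inequality forced by exactness.* Jensen's inequality gives $\log f_s\ge\mathbb E_0(L(s)\mid U,S)$. Both sides have the same value and the same first derivative at $s=0$. By Taylor's formula at $s_n$, (5.10) and Fubini's theorem, almost surely

$$
\int_0^{s_n}(s_n-s)\big\{\mathbb E_s(V_s-J_s\mid U)+\mathbb E_0(J_s\mid U,S)\big\}ds\ge0 .
$$

Consequently,

$$
\begin{aligned}
\int_0^{s_n}(s_n-s)(\mathbb E_sJ_s-\mathbb E_0J_s)\,ds\le\int_0^{s_n}(s_n-s)\Big\{&\mathbb E_s\big(V_s+|J_s-\mathbb E_sJ_s|\ \big|\ U\big)\\
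&+\mathbb E_0\big(|J_s-\mathbb E_0J_s|\ \big|\ U,S\big)\Big\}ds .
\end{aligned}\tag{5.11}
$$

*Step 4: Change of measure.* Let $\bar\Delta=\sup_{0\le s\le s_n}\Delta(s)$. We claim that

$$
\bar\Delta\ge\frac1{4s_n^2}-O(\sqrt n). \tag{5.12}
$$

We may assume $\bar\Delta\le1/(4s_n^2)$. Since $\partial_s\bar f_s^{1/2}=\bar f_s^{1/2}\eta_s/2$, the Cauchy–Schwarz inequality and (5.9) give

$$
\mathbb E_0\sup_{0\le s\le s_n}\big|\bar f_s^{1/2}-1\big|\le\frac12\int_0^{s_n}(\mathbb E_s\eta_s^2)^{1/2}ds\le\frac14 .
$$

By Markov's inequality, the event $B=\{\inf_{0\le s\le s_n}\bar f_s\ge1/4\}$ has $\mathbb P_0(B)\ge1/2$. Every nonnegative function $G$ of $U$ satisfies $\mathbb E_0(I_BG)\le4\,\mathbb E_sG$ for $0\le s\le s_n$.

Multiply (5.11), whose left side is deterministic, by $I_B$ and take expectations under $\mathbb P_0$. With (5.7) and (5.9), this gives

$$
\frac n2\Big\{\frac{\kappa s_n^3}6+O(s_n^4)\Big\}\le\frac{s_n^2}2\big\{4\bar\Delta+O(\sqrt n)\big\}.
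$$

Since $n\kappa s_n^3=6$, the claim (5.12) follows. Finally, $1/(4s_n^2)=(\kappa n)^{2/3}/(4\cdot6^{2/3})$ and $4\cdot6^{2/3}<14$. Thus (5.8) and (5.12) imply (2.8). ∎

### 5.3 Exact validity and asymptotic power of the test (3.3)

In this section $(U,S)$ is the output of Algorithm 1. In asymptotic statements, $\varepsilon=\varepsilon_n$ and $\beta$ is fixed. Put

$$\xi_n=n^{-1/2}\{S-\mathbb E(S\mid U)\}=n^{-1/2}\nabla\ell_c(\beta).$$

**Proposition 5.4 (Equivalence with the partial likelihood).** *Under (A), we have $\xi_n=n^{-1/2}\nabla\ell(\beta)+o_{\mathbb P}(1)$ and, for every $\gamma\in\mathbb R^d$,*

$$
\Psi_n(\gamma):=\log\mathbb E\big(e^{\gamma^\top\xi_n}\mid U\big)\xrightarrow{\mathbb P}\tfrac12\gamma^\top\mathcal I_0\gamma . \tag{5.13}
$$

*With probability tending to one, $\ell_c$ has a maximizer $\hat\beta_c$, and $\hat\beta_c-\hat\beta=o_{\mathbb P}(n^{-1/2})$.*

*Proof.* Put $\beta_n=\beta+\gamma/\sqrt n$. By (2.6) and (5.3), $n^{-1/2}(\nabla\ell_c-\nabla\ell)(\beta_n)\to0$ in probability under $\beta_n$.

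With $h_0$ and the law of covariates and censoring held fixed, the model is differentiable in quadratic mean. The randomization does not involve $\beta$. The laws under $\beta_n$ and $\beta$ are thus mutually contiguous, and the convergence also holds under $\beta$. Taking $\gamma=0$ gives the first claim. For general $\gamma$, (5.1) gives

$$
\nabla\Psi_n(\gamma)=n^{-1/2}\{\nabla\ell_c(\beta)-\nabla\ell_c(\beta_n)\}\xrightarrow{\mathbb P}\mathcal I_0\gamma .
$$

The function $t\mapsto\gamma^\top\nabla\Psi_n(t\gamma)$ is monotone, so it converges uniformly on $[0,1]$ in probability. Integration gives (5.13).

Finally, $\ell_c(\beta_n)-\ell_c(\beta)=\gamma^\top\xi_n-\Psi_n(\gamma)$ is concave in $\gamma$. A concave function that equals $\gamma^\top\xi_n-\gamma^\top\mathcal I_0\gamma/2+o_{\mathbb P}(1)$ at each $\gamma$, with $\xi_n$ tight, has maximizer $\mathcal I_0^{-1}\xi_n+o_{\mathbb P}(1)$ (Hjort and Pollard, 1993). ∎

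Weak convergence does not control conditioning on the exact values of $S_1,\dots,S_{d-1}$. The next lemma supplies the smoothness needed for this.

**Lemma 5.5.** *Under (A) and (L), for $l=1,\dots,d$,*

$$
\sum_{s\in\mathbb Z^d}\big|\mathbb P(S=s+e_l\mid U)-\mathbb P(S=s\mid U)\big|=O_{\mathbb P}(n^{-1/2}).
$$

*Proof.* Let $\mathcal Z$ be the set of nonzero differences of points of $\mathcal X$. Constants depend only on the model. Note that $\varepsilon n\to\infty$.

*Step 1: There are enough pairs.* We claim that, for some $c>0$, the following $U$-measurable event has probability tending to one:

(i) at most $2\varepsilon n$ of the sets $A_k$ are pairs;

(ii) for each $z\in\mathcal Z$, at least $c\varepsilon n$ pairs $A_k=\{i,j\}$ satisfy $X_i-X_j=z$ and $c\le\hat p_{ki}/\hat p_{kj}\le1/c$.

A count of pairs of any specified kind differs from its compensator by a martingale with variance at most $3\varepsilon n/2$. By Chebyshev's inequality it suffices to bound the compensators. For (i), the compensator is at most $3\varepsilon n/2$.

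By (A) and the law of large numbers, a positive fraction of patients have an observed event. Also, for each $x\in\mathcal X$, a positive fraction have covariate $x$ and remain at risk until $\tau$. By (i), only $o(n)$ patients are withdrawn. Thus, with probability tending to one, $m\ge c_1n$ and every $R_k$ contains at least $c_1n$ patients of each type $x$. For such a risk set, $p_k$ gives each type mass at least some $c_2>0$.

Call step $k$ *regular* if its risk set has this property and $H_k\le c_2/2$. Regularity is $\mathcal F_k$-measurable. By (5.4), at least $c_1n/2$ steps are regular with probability tending to one.

At a regular step, $\hat p_k$ gives each type mass at least $c_2/2$ and is constant within types. The ratios $\hat p_{ki}/\hat p_{kj}$ are therefore bounded. Any two distinct types are paired with conditional probability at least $c_2^2\varepsilon/4$. This proves (ii). We work on the event (i)–(ii) from now on.

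*Step 2: Second differences given $u$.* For a pair $A_k=\{i,j\}$ put $z_k=X_i-X_j$ and $B_k=I\{i_k=i\}$. Then $S-\sum_kz_kB_k$ is a function of $U$, where sums now run over pairs. By (5.2), given $(U,u)$ the $B_k$ are independent Bernoulli variables. Their means $w_k(u)$ satisfy

$$
\operatorname{logit}w_k(u)=\beta^\top z_k+\log\frac{\hat p_{kj}}{\hat p_{ki}}+\log\frac{\varepsilon+u^\top z_k}{\varepsilon-u^\top z_k}.
$$

For the pairs in (ii), $w_k(u)$ is bounded away from $0$ and $1$, uniformly in $u$.

Fix $f:\mathbb Z^d\to[-1,1]$ and define

$$
F_k(y)=\mathbb E\{f(S-z_kB_k+y)\mid U,u\},\qquad y\in\mathbb Z^d .
$$

For any $z,z'\in\mathcal Z$, property (ii) lets us split off from $S-z_kB_k$ two independent summands $zN$ and $z'N'$. Here $N$ and $N'$ are sums of independent Bernoulli variables with variances of order $\varepsilon n$.

Such a sum has a unimodal law. Its largest atom is $O((\varepsilon n)^{-1/2})$ by the Kolmogorov–Rogozin inequality (Petrov, 1975, Chapter III). The first difference of its mass function therefore has $\ell^1$-norm $O((\varepsilon n)^{-1/2})$. By convolution, the second difference of $F_k$ in directions $z,z'$ is uniformly $O(1/(\varepsilon n))$. By (L), each $e_l$ is a finite sum of elements of $\mathcal Z$, so the same holds in coordinate directions.

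Let $G(u)\in\mathbb R^d$ have coordinates $\mathbb E\{f(S+e_l)-f(S)\mid U,u\}$. Each is a convex combination of $F_k(e_l)-F_k(0)$ and $F_k(z_k+e_l)-F_k(z_k)$. Telescoping along a lattice path from $0$ to $z_k$ gives

$$
F_k(z_k)-F_k(0)=z_k^\top G(u)+O\big(1/(\varepsilon n)\big). \tag{5.14}
$$

*Step 3: Integration by parts in $u$.* We have $\nabla w_k=\chi_kz_k$, where

$$
\chi_k=\frac{2\varepsilon\,w_k(1-w_k)}{\varepsilon^2-(u^\top z_k)^2}=O(1/\varepsilon),\qquad \nabla\chi_k=O(1/\varepsilon^2).
$$

Put $\Gamma(u)=\sum_k\chi_kz_k^{\otimes2}$. By (ii), its smallest eigenvalue is at least a constant times $n$. By (i), its derivatives are $O(n/\varepsilon)$. Hence $\Gamma^{-1}=O(1/n)$, with derivatives $O(1/(\varepsilon n))$.

For $F(u)=\mathbb E\{f(S)\mid U,u\}$, equation (5.14) gives

$$
\nabla F=\sum_k\chi_kz_k\{F_k(z_k)-F_k(0)\}=\Gamma G+O(1/\varepsilon).
$$

Thus $G=\Gamma^{-1}\nabla F+O(1/(\varepsilon n))$. Integrate against $\varrho_U$, which vanishes on the boundary. Integration by parts and $|F|\le1$ give, uniformly in $f$,

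$$
\Big|\int G\,\varrho_U\,du\Big|=O\Big(\frac1n\int|\nabla\varrho_U|\,du+\frac1{\varepsilon n}\Big).
$$

We can write

$$\nabla\log\varrho_U=\Big(\nabla\log\varrho+\sum_{k\le m}\zeta_k\Big)-\sum_{k\le m}\nabla_\beta\log Q_k(A_k).$$

The first term has second moment $O(n^{2/3})$ by the bound on (5.6). The second is a martingale with increments bounded by $K$. Hence $\mathbb E\int|\nabla\varrho_U|\,du=O(\sqrt n)$. Since $1/(\varepsilon n)=O(n^{-2/3})$, taking the supremum over $f$ proves the lemma. ∎

**Theorem 5.6 (Validity and power of the test (3.3)).** *Let $\alpha\in(0,1)$, and assume (2.1) and (L).*

*(a) For every $n$ and $\varepsilon\in(0,1/6]$, the cut-offs in Algorithm 2 exist, and*

$$
\mathbb P(y_1<S^\circ<y_2\mid W)\ \begin{cases}\le\alpha,&|\beta_d|>\theta_c,\\=\alpha,&|\beta_d|=\theta_c,\\\ge\alpha,&|\beta_d|<\theta_c.\end{cases}
$$

*The test is UMP among tests based on $(U,S)$ that have level $\alpha$ given $W$.*

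*(b) Assume also (A), take $\varepsilon=\varepsilon_n$, and let the margins $\theta_c=\theta_n$ satisfy $\liminf\sqrt n\,\theta_n>0$. Then the tests (3.2) and (3.3) reach the same decision with probability tending to one. This holds under every fixed $\beta$ and along every sequence $\beta+O(n^{-1/2})$.*

*Proof of (a).* By Theorem 5.1, the law of $S_d$ given $W$ is a known one-parameter exponential family with natural parameter $\beta_d$.

For such a family, Theorem 3.7.1 of Lehmann and Romano (2005) gives a test that rejects between two cut-offs, possibly randomizing at them, and has rejection probability $\alpha$ at $\pm\theta_c$. A test of this form has level $\alpha$ and is UMP for (3.1). The variable $\omega$ implements the randomization. Comparison with the constant test $\alpha$ gives power at least $\alpha$ under $H_1$.

*Proof of (b).* By contiguity it suffices to treat fixed $\beta$. Put $\sigma^2=(\mathcal I_0^{-1})_{dd}$ and

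$$
Z_n=e_d^\top\mathcal I_0^{-1}\xi_n+\sigma^2\omega/\sqrt n .
$$

By Proposition 5.4, $Z_n=\sqrt n(\hat\beta_d-\beta_d)+o_{\mathbb P}(1)$. Also, $Z_n-\sigma^2S^\circ/\sqrt n$ is a function of $W$. The test (3.3) therefore rejects when $c_{1n}<Z_n<c_{2n}$, for cut-offs that depend only on $W$.

*Step 1: The conditional law of $Z_n$.* Add to $S$ an independent uniform vector on $(0,1)^d$ with last coordinate $\omega$. Let $\phi_n$ be the conditional density, given $U$, of the corresponding version of $\xi_n$. By (5.13), this law converges weakly to $\mathcal N_d(0,\mathcal I_0)$ in probability. By Lemma 5.5,

$$\sup_{y\neq0}\frac{\|\phi_n(\cdot+y)-\phi_n\|_1}{|y|}=O_{\mathbb P}(1).$$

Convolution with $\mathcal N_d(0,r^2I_d)$ thus changes $\phi_n$ by $r\,O_{\mathbb P}(1)$ in $L^1$. For fixed $r$, the convolved densities converge in $L^1$ by Scheffé's lemma. Letting $r\downarrow0$ shows that $\phi_n$ converges in $L^1$, in probability, to the density of $\mathcal N_d(0,\mathcal I_0)$.

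The mean $L^1$-distance between two conditional densities is at most twice the $L^1$-distance between the joint densities. Conditioning on $U$ and the first $d-1$ perturbed coordinates amounts to conditioning on $W$ and independent noise. For $\xi\sim\mathcal N_d(0,\mathcal I_0)$, the variable $e_d^\top\mathcal I_0^{-1}\xi$ is $\mathcal N(0,\sigma^2)$ and is independent of the first $d-1$ coordinates. Hence the law of $Z_n$ given $W$ converges weakly to $\mathcal N(0,\sigma^2)$ in probability.

Replacing $\beta_d$ by $\beta_d+\gamma/\sqrt n$, with $\gamma\in\mathbb R$, tilts this conditional law by $e^{\gamma Z_n/\sigma^2}\{1+O(n^{-1/2})\}$. By (5.13) and the conditional Markov inequality, $\mathbb E(e^{tZ_n}\mid W)=O_{\mathbb P}(1)$ for every real $t$. This controls the tails of the tilt, and we obtain

$$
\mathbb P_{\beta_d+\gamma/\sqrt n}(Z_n\le y\mid W)\xrightarrow{\mathbb P}\Phi\Big(\frac{y-\gamma}\sigma\Big). \tag{5.15}
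$$

The left side is monotone in both $y$ and $\gamma$. The convergence is therefore uniform in $y$ and locally uniform in $\gamma$.

*Step 2: The cut-offs.* Every subsequence has a further subsequence along which (5.15) holds almost surely and

$$
\sqrt n(-\theta_n-\beta_d)\to\gamma_1,\qquad\sqrt n(\theta_n-\beta_d)\to\gamma_2\qquad\text{in }[-\infty,\infty].
$$

Fix an outcome for which the convergence holds. Let $(c_1,c_2)$ be a limit point of the cut-offs in $[-\infty,\infty]^2$, and put

$$P(\gamma)=\Phi\{(c_2-\gamma)/\sigma\}-\Phi\{(c_1-\gamma)/\sigma\}.$$

By part (a), $P\ge\alpha$ between $\gamma_1$ and $\gamma_2$, $P\le\alpha$ outside, and $P=\alpha$ at any finite endpoint. Up to reflection, there are four cases.

*Case 1: both limits are finite.* Then $\gamma_1<\gamma_2$ by the assumption on $\theta_n$. If a cut-off were infinite, $P$ would be strictly monotone or identically $0$ or $1$. So both are finite, and $P$ is symmetric and strictly unimodal. The equations $P(\gamma_1)=P(\gamma_2)=\alpha$ determine the midpoint and the length of $(c_1,c_2)$.

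*Case 2: $\gamma_1=-\infty$ and $\gamma_2$ is finite.* The bound $P\ge\alpha$ near $-\infty$ forces $c_1=-\infty$. Then $c_2=\gamma_2+\sigma\Phi^{-1}(\alpha)$.

*Case 3: $\gamma_1=-\infty$ and $\gamma_2=\infty$.* The bound $P\ge\alpha$ on $\mathbb R$ forces $c_1=-\infty$ and $c_2=\infty$.

*Case 4: $\gamma_1=\gamma_2=-\infty$.* At the parameter value $\theta_n$, the event $Z_n>c_{1n}$ has conditional probability at least $\alpha$. By monotonicity, the same is eventually true at $\beta_d+\gamma/\sqrt n$ for each fixed $\gamma$. Hence $c_1=-\infty$. The bound $P\le\alpha$ on $\mathbb R$ then forces $c_2=-\infty$.

In every case, the cut-offs converge to limits determined by $\gamma_1,\gamma_2,\sigma$ and $\alpha$.

The test (3.2) rejects when $\sqrt n(\hat\beta_d-\beta_d)$ lies in an interval. This interval solves the same two equations in the family $\mathcal N(\gamma,n\hat\sigma^2)$, and $n\hat\sigma^2\to\sigma^2$ in probability. The argument above therefore gives the same limits for its endpoints. The two test statistics differ by $o_{\mathbb P}(1)$ and have a continuous limit law, so the probability that the decisions differ tends to zero. ∎
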